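\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[breakable]{tcolorbox}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Inf}{\mathsf{I}}
\newcommand{\Unif}{\mathsf{U}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\hd}{\mathsf{hd}}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\title{An Exact Perplexity Frontier for Hybrid Linear-Full Attention}
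\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid language models keep a few full attention layers and replace the others by recurrent layers. They are trained and compared by perplexity. The known lower bounds for deep hybrids, however, concern one token at the end of a worst-case prompt, and leave open whether an extra full attention layer improves perplexity by a non-vanishing amount. We prove unconditionally that the improvement can be the largest possible. For every $L$ there is an explicit source of length-$n$ texts on which $L+1$ full attention layers reach perplexity $1+o(1)$, while every hybrid with $L$ full attention layers does essentially no better than uniform guessing. The lower bound allows any number of recurrent layers with total state $n^{1-\eta}$, attention width $n^{\Omega(\eta/L^2)}$, exact softmax and arbitrary MLPs. For a family of such sources we determine exactly how many full attention layers are needed as a function of the exponent of the recurrent state. As a consequence, we characterize all limiting loss surfaces in these two resources at subpolynomial attention width: a surface occurs if and only if it is monotone.
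\end{abstract}

\section{Introduction}

Full attention \citep{vaswani} lets every token consult the whole context, at the price of a cache that grows with the context. Linear attention and related recurrent layers \citep{katharopoulos,schlag,gu} keep a state of fixed size. Many recent models mix the two kinds of layer \citep{kimi,merrill}. Their designers must decide how many full attention layers to keep and how much recurrent state to provide.

\citet{ye} showed that this choice affects expressive power. Building on \citet{cpw}, they gave a task that $L+1$ full attention layers solve and that $L-1$ such layers do not, even when each is followed by $2^{3L^2}$ linear layers. The conclusion of these theorems is that the weaker model errs on the last token of some prompt.

A language model is trained on its average loss over all tokens, and by this measure hybrids perform very well \citep{kimi,merrill}. The existing theorems say almost nothing about this measure. Their hard instances are longer than the width of the model they defeat, so a text made of independent instances has a vanishing fraction of hard tokens. This leaves a basic question: \emph{Can a full attention layer buy perplexity that recurrent layers cannot, and how much recurrent state is it worth?}

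A large perplexity gap requires that most tokens be hard. Each position must then end one hard instance while lying inside many others. Moreover, the context consists mostly of solved instances over the same data, so the model is shown many answers that it could not have computed. We construct a source that remains unpredictable under these conditions, and use it to answer both parts of the question.

\subsection{Our result}

Let $n$ be the context length. An \emph{$(L,S,B)$-hybrid} has at most $L$ full attention layers of width $Hdp\le B$, where $H$ is the number of heads, $d$ the head dimension and $p$ the precision. It may also have any number of recurrent layers, placed anywhere, whose states total at most $S$ bits. The vocabulary has size $V=2^\nu$ for any integer $1\le \nu\le\lceil\log_2 n\rceil$, so binary text is included. Uniform guessing has perplexity $V$. Section~\ref{sec:pre} gives the formal definitions, and all asymptotics are for $n\to\infty$.

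\begin{theorem}[One layer]\label{thm:main}
Fix $L\ge0$ and $\eta\in(0,1)$, and let $\delta=\eta/(12(L+2)^2)$. There is an explicit source such that:
\begin{enumerate}
\item an $(L+1,O(\log n),O(\log n))$-hybrid generates it exactly and has perplexity $1+o(1)$;
\item every $(L,n^{1-\eta},n^{\delta})$-hybrid has perplexity at least $(1-o(1))V$.
\end{enumerate}
\end{theorem}

The difference in depth is the smallest possible, and the difference in perplexity is asymptotically the largest possible. The bound on the state is nearly optimal, since $n\nu$ bits can store the whole text. The lower bound holds at every individual position after a short initial segment (Theorem~\ref{thm:token}). Table~\ref{tab:compare} compares it with earlier results.

\begin{table}[ht]
\centering\small
\caption{Lower bounds for models with few full attention layers.}
\label{tab:compare}
\begin{tabular}{|l|c|c|c|c|}
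\hline
\textbf{Result} & \textbf{Full layers} & \textbf{Recurrent part} & \textbf{Width} & \textbf{Failure}\\
\hline
\citet{cpw} & $L$ & none & $n^{2^{-4L}}$ & last token, worst case\\
\hline
\citet{ye} & $L-1$ & $(L-1)2^{3L^2}$ layers & $n^{2^{-4L-2}}$ & last token, worst case\\
\hline
Theorem~\ref{thm:main} & $L$ & $n^{1-\eta}$ bits & $n^{\Omega(\eta/L^2)}$ & chance-level perplexity\\
\hline
\end{tabular}
\end{table}

With a larger vocabulary, the stronger model needs no recurrent layer. Thus converting a given Transformer into a hybrid can fail even if only one attention layer is removed and all weights are retrained.

\begin{corollary}\label{cor:pure}
For $L,\eta,\delta$ as above, there is a Transformer with $L+1$ full attention layers, no recurrent layers, width $O(\log n)$ and vocabulary size $O(n^2)$ with the following property. On the text that it generates, its own perplexity is $1+o(1)$, and every $(L,n^{1-\eta},n^\delta)$-hybrid has perplexity at least $(1-o(1))n$.
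\end{corollary}

In our source, almost every token is a copy of an earlier token, located by $k$ successive lookups. The $j$-th lookup reaches back about $n^{\alpha_j}$ positions. Theorem~\ref{thm:main} is a special case of the following rule: each lookup that reaches beyond the capacity of the recurrent state costs exactly one full attention layer.

\begin{theorem}[Exact frontier]\label{thm:frontier}
Fix $k\ge1$ and $0=\alpha_0<\alpha_1<\dots<\alpha_k<\alpha_{k+1}=1$. Let $\delta=\min_j(\alpha_{j+1}-\alpha_j)/(12k)$. There is an explicit source such that, for every fixed $L\ge 0$ and $\alpha\in(0,1)\setminus\{\alpha_1,\dots,\alpha_k\}$, the optimal perplexity of $(L,n^\alpha,n^\delta)$-hybrids is
\[
\begin{cases}
1+o(1) & \text{if } L\ge \#\{j\in[k]:\alpha_j>\alpha\},\\
(1-o(1))V & \text{otherwise.}
\end{cases}
\]
In the first case, attention width $O(\log n)$ suffices.
\end{theorem}

\begin{table}[ht]
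\centering\small
\caption{The frontier of Theorem~\ref{thm:frontier} for $(\alpha_1,\alpha_2,\alpha_3)=(1/4,1/2,3/4)$.}
\label{tab:frontier}
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{State exponent $\alpha$} & $(0,1/4)$ & $(1/4,1/2)$ & $(1/2,3/4)$ & $(3/4,1)$\\
\hline
\textbf{Full layers necessary and sufficient} & $3$ & $2$ & $1$ & $0$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:frontier} shows an example. The theorem gives separations in both directions. If all the $\alpha_j$ lie between $\alpha'$ and $\alpha$, then state $n^{\alpha}$ needs no full attention at all, while state $n^{\alpha'}$ fails even with $k-1$ full attention layers of width $n^\delta$.

One might still hope for a law, valid for all data, that relates the benefit of more layers to the benefit of more state. Our last theorem shows that there is none beyond monotonicity. Write $\Opt(\cD;L,S,B)$ for the optimal loss of $(L,S,B)$-hybrids on a source $\cD$, in bits per token.

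\begin{theorem}[All loss surfaces]\label{thm:surface}
Fix a width $B(n)$ with $\log^2n\le B(n)\le n^{o(1)}$, and let $f:\{0,1,2,\dots\}\times(0,1)\to[0,1]$. There are binary sources $\cD_n$ with
\[
\lim_{n\to\infty}\Opt(\cD_n;L,n^\alpha,B(n))=f(L,\alpha)\qquad\text{for all }L\text{ and }\alpha
\]
if and only if $f$ is non-increasing in each argument.
\end{theorem}

Our sources are synthetic and the bounds are asymptotic. They show what the architectures permit, and make no claim about the loss surface of natural language.

\subsection{Organization and overview}

Section~\ref{sec:pre} defines the models and the source. Section~\ref{sec:model} reduces the prediction of a single token to a communication problem in which the past may be preprocessed arbitrarily. Section~\ref{sec:lower} proves an entropy lower bound for that problem. Section~\ref{sec:ppl} deduces Theorems~\ref{thm:main} and~\ref{thm:frontier} and Corollary~\ref{cor:pure}. Appendix~\ref{app:upper} contains the matching construction, and Appendix~\ref{app:surface} proves Theorem~\ref{thm:surface}.

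\subsection{Related work}

\textbf{Attention, recurrence and hybrids.}
Copying and retrieval separate attention from recurrent models with small state \citep{jelassi,wen}. \citet{zubic} prove composition lower bounds for multi-layer state-space models. For hybrids with a single full attention layer, \citet{eitan} prove an $\Omega(\sqrt n)$ capacity bound for composing two functions. In the other direction, hybrids are known to exceed pure Transformers under complexity assumptions \citep{merrill} and at constant precision \citep{steifer}.

\textbf{Lower bounds for deep Transformers.}
Communication arguments for one attention layer appear in \citet{sanford} and \citet{peng}. \citet{cpw} obtained the first unconditional bound for any constant number of causal layers, and \citet{ye} extended it to hybrids. These two papers are the closest to ours. We take two ideas from \citet{cpw}. The query contributes a fresh digit to every lookup, and the induction groups inputs that have so far produced the same transcript. Tree-shaped pointer jumping, analyzed by running many copies at once, is due to \citet{viola}.

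\textbf{Average prediction loss.}
\citet{sharan} show that a short window predicts well on average whenever the mutual information between past and future is small. A task can therefore be hard in the worst case and still have little effect on average loss. \citet{l2m} use mutual information to bound from below the memory that a language model needs. Memory bounds alone cannot give our results, because the cache of one attention layer is already large enough to hold the whole text. We know of no earlier unconditional, non-vanishing gap in average loss against models of our generality with two or more full attention layers.

\textbf{Data structures and entropy methods.}
Dividing the past into zones of geometrically growing length is the chronogram method of \citet{fredman}. \citet{brody} prove polynomial lower bounds for non-adaptive dynamic data structures. Conditionally independent copies are a standard tool for entropy inequalities \citep{zhang}. We handle exact softmax by counting sign patterns, in the spirit of \citet{kozachinskiy}.

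\section{Preliminaries}\label{sec:pre}

\textbf{Notation.}
We write $[a]=\{1,\dots,a\}$ and $[a:b]=\{a,\dots,b\}$. For a bit string $u$, the substring from position $a$ to position $b$ is $u[a:b]$. Logarithms are in base $2$, and $\lambda=\lceil\log n\rceil$. Entropy and mutual information are $\Ent$ and $\Inf$. The uniform distribution on a finite set is $\Unif$.

\subsection{Full attention}

A text is a sequence $x_1,\dots,x_n$ over $\Sigma=\{0,1\}^\nu$, preceded by a fixed start token $x_0$. Each position $t\in[0:n-1]$ carries a residual state $\rho_t$, initially $x_t$. We place no bound on the size of $\rho_t$. All position-wise maps are arbitrary and may depend on $t$. This covers embeddings, MLPs, normalization and residual connections.

Precision $p$ means that we are given a set $\D\subset\R$ with $|\D|\le2^p$ and a non-decreasing rounding map $\rd:\R\to\D$. As usual, $p\ge\log n$. In a \emph{full attention layer}, each of $H$ heads maps $\rho_t$ to a query, a key and a value $q_t,\kappa_t,v_t\in\D^d$, and outputs
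\begin{equation}\label{eq:attn}
y_t=\rd\left(\frac{\sum_{t'\le t}\exp(\sigma_{t,t'})\,v_{t'}}{\sum_{t'\le t}\exp(\sigma_{t,t'})}\right)\in\D^d .
\end{equation}
The score $\sigma_{t,t'}$ is any real function of $(t,t',q_t,\kappa_{t'})$. Our upper bounds use $\langle q_t,\kappa_{t'}\rangle$. The fraction is computed exactly and rounded coordinatewise. The new residual state is any function of $\rho_t$ and the $H$ outputs.

\subsection{Recurrent layers and hybrid attention}

A \emph{recurrent layer} with $b$ bits of state has a fixed initial state. At position $t$ it computes $h_t\in\{0,1\}^b$ as any function of $(\rho_t,h_{t-1})$. It then replaces $\rho_t$ by any function of $(\rho_t,h_t)$.

Linear attention at precision $p$ is such a layer with $b=Hd(d+1)p$ \citep{ye}. Mamba, DeltaNet and nonlinear RNNs are further examples. So is sliding-window attention with window $W$, for which $b=O(WHdp)$.

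\begin{definition}[Hybrid]
An $(L,S,B)$-hybrid is a finite stack of full attention layers and recurrent layers, in any order. It has at most $L$ full attention layers, each with $Hdp\le B$. The states of its recurrent layers total at most $S$ bits. An arbitrary map turns the final residual state at position $t$ into a distribution $Q(\cdot\mid x_{\le t})$ on $\Sigma$.
\end{definition}

\subsection{Loss and perplexity}

A \emph{source} is a distribution $\cD$ on $\Sigma^n$. The loss of a model at token $t$ is $\Ex_{x\sim\cD}[-\log Q(x_t\mid x_{<t})]$. Its \emph{loss} is the average of this quantity over $t\in[n]$, and its \emph{perplexity} is $2^{\text{loss}}$. We let $\Opt(\cD;L,S,B)$ be the infimum of the loss over all $(L,S,B)$-hybrids. A model \emph{generates $\cD$ exactly} if its predictions are the conditional distributions of $\cD$.

\subsection{The source}

\begin{definition}[Multi-hop copy source]\label{def:source}
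The parameters are integers $\nu\in[\lambda]$, $k,\gamma\ge1$ and $1\le b_1<\dots<b_k\le\log n$ such that
\begin{equation}\label{eq:gap}
b_{j+1}-b_j\ge2k\gamma\qquad(j\in[k-1]).
\end{equation}
Set $g=\lceil\lambda/\nu\rceil$, $r=\lambda^2$, $m_j=2^{b_j}$ and $T_j=r(m_1+\dots+m_j)$, with $m_0=T_0=0$.

The text consists of the first $n$ tokens of a sequence of \emph{frames} $s=1,2,\dots$. Frame $s$ begins with $g$ independent uniform tokens. Their concatenation is the \emph{header} $u_s$. The header is followed by $r$ \emph{copy tokens}, which equal $0^\nu$ if $s\le T_k$.

For $s>T_k$ and $\tau\in[r]$, the $\tau$-th copy token is defined as follows. Read $a\in\{0,1\}^{b_j}$ as an integer in $[0:m_j-1]$, and let
\begin{equation}\label{eq:lag}
\hd_j(a)=u_{\,s-T_{j-1}-ra-\tau}.
\end{equation}
Start from the address $a_1=u_s[1:b_1]$. For $j=1,\dots,k-1$, let $\pi_j$ be the first $b_{j+1}-b_j-2\gamma$ bits of $\hd_j(a_j)$, and extend the address to
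\begin{equation}\label{eq:walk}
a_{j+1}=\bigl(a_j,\ u_s[b_j+1:b_{j+1}]\oplus(\pi_j,0^{2\gamma})\bigr).
\end{equation}
The copy token is the first token of $\hd_k(a_k)$.
\end{definition}

So the current header proposes an address, and each lookup corrects the next part of it. A header has between $\lambda$ and $2\lambda$ bits, and a frame has at most $2\lambda^2$ tokens.

Relative to frame $s$, we call the $rm_j$ frames $s-T_j,\dots,s-T_{j-1}-1$ \emph{zone $j$}. The $j$-th lookup lands in zone $j$. For fixed $s$, distinct triples $(j,a,\tau)$ refer to distinct headers in \eqref{eq:lag}.

\section{Hybrid communication model}\label{sec:model}

The models of \citet{cpw} and \citet{ye} follow every block of the prompt through the network, one layer at a time. We follow only the current frame. Each older zone may store an arbitrary function of its own past, limited only in size. This accounts at once for the recurrent layers and for all the answers that already appear in the text.

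\begin{tcolorbox}[breakable,colframe=gray!50,colback=gray!10,coltitle=black,title=\textbf{The $k$-table game and its $(S_0,\beta)$-protocols}]
\textbf{Settings.} There are players $1,\dots,k$ and a reader. Fix an integer $\Gamma\ge2$ and finite sets $\cA_1,\cP_1,\dots,\cP_k,\cE$ with $|\cE|=\Gamma^2$ and $P_j=|\cP_j|\ge2$. Let $\cA_{j+1}=\cA_j\times\cP_j\times\cE$ for $j<k$, and let $m_j=|\cA_j|$.

\textbf{Input.} The tables $z_j:\cA_j\to\cP_j$ for $j\in[k]$ and the query $w=(a_1,e_1,\dots,e_{k-1})\in\cA_1\times\cE^{k-1}$ are uniform and independent. Put $a_{j+1}=(a_j,z_j(a_j),e_j)$. The \emph{answer} is $z_k(a_k)$.

\textbf{Memory.} Player $j$ holds $C_j$, an arbitrary function of $(z_j,\dots,z_k)$. For $j<k$ it has at most $\beta m_j$ bits. The reader holds $C_0$, an arbitrary function of all the tables with at most $S_0$ bits.

\textbf{Communication.} The reader's initial view is $X^{(0)}=(w,C_0)$. In round $\ell\in[k-1]$ it receives a reply
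\[
\Pi^{(\ell)}=f_\ell(X^{(\ell-1)},C_1,\dots,C_k),
\]
and its view becomes $X^{(\ell)}=(X^{(\ell-1)},\Pi^{(\ell)})$.

\textbf{Bandwidth.} Fix any $\ell,j\in[k-1]$, any view $X$, and any $K\le m_k$ values $\xi_1,\dots,\xi_K$ of $(C_1,\dots,C_j)$. As $\xi'$ ranges over the values of $(C_{j+1},\dots,C_k)$, the tuple
\[
\bigl(f_\ell(X,\xi_1,\xi'),\dots,f_\ell(X,\xi_K,\xi')\bigr)
\]
takes at most $2^\beta$ values.

\textbf{Output.} The reader predicts the answer from $X^{(k-1)}$.
\end{tcolorbox}

The bandwidth condition says that one short message from the older players serves many scenarios for the newer players. The next lemma shows that softmax attention satisfies it.

\begin{lemma}[Reduction]\label{lem:reduction}
Consider the source of Definition~\ref{def:source}, an integer $i\in[0:k-1]$, and an $(L,S,B)$-hybrid with $L<k-i$ and $B\ge1$. Let $\beta=12k\lambda^4B$. For each copy token in a frame $s>T_k$, there is a set of \emph{free} header bits such that the following holds for every value of the other header bits.
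\begin{enumerate}
\item The token is the answer of a $(k-i)$-table game with $\Gamma=2^\gamma$ and table sizes $m_{i+1},\dots,m_k$. The last table takes values in $\Sigma$, and all the others take values in sets of size at least $\Gamma^{2(k-1)}$.
\item The model's prediction for the token is a function of the final view of an $(S+\beta m_i,\beta)$-protocol.
\end{enumerate}
This remains true if a fixed string precedes the first frame, provided that the token is among the first $n$ tokens of the whole text.
\end{lemma}

\begin{proof}
Let the token be the $\tau$-th copy token of frame $s$. We index the tables and the players by $i+1,\dots,k$.

\textbf{The game.} The free bits are:
\begin{itemize}
\item for $i<j<k$ and every $a$, the first $b_{j+1}-b_j-2\gamma$ bits of $\hd_j(a)$;
\item for every $a$, the first token of $\hd_k(a)$;
\item the string $u_s[1:b_{i+1}]$, and the strings $e_j=u_s[b_{j+1}-2\gamma+1:b_{j+1}]$ for $i<j<k$.
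\end{itemize}
Fix all other header bits. For $i<j<k$, let $z_j(a)$ be the free part of $\hd_j(a)$, XORed with the fixed string $u_s[b_j+1:b_{j+1}-2\gamma]$. Let $z_k(a)$ be the free part of $\hd_k(a)$. By \eqref{eq:walk} we have $a_{j+1}=(a_j,z_j(a_j),e_j)$ for $i<j<k$, and the token is $z_k(a_k)$. By \eqref{eq:gap}, $P_j\ge\Gamma^{2(k-1)}$ for $i<j<k$.

The headers in zones $1,\dots,i$ are fixed. Hence the map $u_s[1:b_{i+1}]\mapsto a_{i+1}$ is a fixed bijection, since it XORs each block of bits with a function of the earlier blocks. It follows that $w=(a_{i+1},e_{i+1},\dots,e_{k-1})$ and the tables are uniform and independent, and that $w$ determines $u_s$.

\textbf{The memories.} For $i<j<k$, let $C_j$ list the keys and values of all full attention layers at the positions of zone $j$. Let $C_k$ do the same for zone $k$ and everything before it. The text up to the end of zone $j$ is a function of $z_j,\dots,z_k$. By causality, so is $C_j$. The keys and values of zone $j$ occupy at most
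\[
rm_j\cdot2\lambda^2\cdot2LB\le4k\lambda^4B\,m_j\le\beta m_j/2
\]
bits. Let $C_0$ consist of all recurrent states at the end of frame $s-1$, together with the keys and values of zones $1,\dots,i$. This is a function of the tables. Since $m_1+\dots+m_i\le2m_i$, it has at most $S+\beta m_i$ bits.

\textbf{The rounds.} Call a position \emph{current} if it lies in frame $s$ before the target token. The other copy tokens of frame $s$ use values of $\tau$ different from ours, so they look up only fixed headers. Thus $w$ determines the tokens at all current positions.

Let $\Pi^{(\ell)}$ list the outputs \eqref{eq:attn} of the $\ell$-th full attention layer at the current positions. For $\ell>L$ let it be empty. The reader can run every recurrent layer across the current positions, starting from the states in $C_0$. By induction on the layers, $X^{(\ell-1)}$ determines the residual states with which the current positions enter the $\ell$-th full attention layer. Hence $\Pi^{(\ell)}$ is a function of $X^{(\ell-1)}$ and the players' memories. In the same way, $X^{(L)}$ determines the prediction. The game allows $k-i-1\ge L$ rounds.

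\textbf{The bandwidth.} Fix $\ell,j,X$ and $\xi_1,\dots,\xi_K$, where $K\le m_k\le n\le2^p$. Consider one current position, one head and one output coordinate. The query is determined by $X$. In scenario $c\in[K]$ the output is therefore
\[
\rd\left(\frac{N+N_c}{Z+Z_c}\right).
\]
Here $N_c$ and $Z_c>0$ are fixed reals. The pair $(N,Z)$, with $Z\ge0$, is the contribution of the players older than $j$, and it is the same in all scenarios.

Since $\rd$ is monotone, its value is determined by comparing its argument with at most $2^p$ thresholds $\theta$. So the $K$ outputs are determined by the signs, in $\{-,0,+\}$, of the affine functions
\[
(N,Z)\longmapsto N+N_c-\theta(Z+Z_c).
\]
These define $M\le K2^p\le2^{2p}$ lines in the plane. The lines create at most $\binom M2$ vertices, $M^2$ edges and $1+M+\binom M2$ regions. This gives at most $2M^2+1\le2^{6p}$ sign patterns. There are at most $2\lambda^2Hd$ choices of position, head and coordinate. The whole tuple of replies thus takes at most $2^{12\lambda^2B}\le2^\beta$ values.
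\end{proof}

The proof never uses how the keys, values and recurrent states of earlier frames were computed. Our lower bounds therefore hold even if they are produced by an unlimited causal computation.

\section{Hybrid communication lower bound}\label{sec:lower}

We show that the reader learns almost nothing about the answer.

\begin{theorem}\label{thm:game}
Consider a $k$-table game with $P_j\ge\Gamma^{2(k-1)}$ for all $j<k$. Let $\beta\ge1$ and $\eps\in(0,1]$ satisfy
\[
3\beta\le\eps^2\Gamma\qquad\text{and}\qquad S_0\le\eps^2m_1 .
\]
Then every $(S_0,\beta)$-protocol has
\[
\Ent\bigl(z_k(a_k)\mid X^{(k-1)}\bigr)\ge(1-2k\eps)\log P_k .
\]
\end{theorem}

\subsection{Parameters and strategy}

We run the protocol on many correlated inputs at once. At stage $j$ we replace table $j$ by
\[
K_j=P_j\Gamma
\]
copies that the reader has not yet told apart, and record the $j$-th round of every run. There are enough copies to reach almost all of the next table. At the same time, the record stays small compared with that table, for two reasons. One memory of player $j$ serves all queries, and one message from the older players serves all copies.

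The runs at level $j$ are indexed by
\[
I_j=(\cA_1\times\cE^{k-1})\times[K_1]\times\dots\times[K_{j-1}].
\]
Recall that $m_{j+1}=m_jP_j\Gamma^2$. For $j<k$ this gives $K_j\le m_k$ and
\begin{equation}\label{eq:sizes}
K_jm_j=\frac{m_{j+1}}{\Gamma},\qquad |I_j|\le\Gamma^{2(k-1)}m_j\le P_jm_j\le\frac{m_{j+1}}{\Gamma}.
\end{equation}
We write $z_{\ge j}=(z_j,\dots,z_k)$ and $z_{>j}=z_{\ge j+1}$.

The next definition is a distributional counterpart of the indistinguishable decomposition of \citet{cpw}. It requires each run to have exactly the original input distribution, which is what lets us bound the loss.

\begin{definition}[Indistinguishable record]\label{def:record}
A \emph{record at level $j$} is a finite-valued random variable $R_j$, jointly distributed with $z_{\ge j}$, that determines tables $z_l^c:\cA_l\to\cP_l$ for all $l<j$ and $c\in[K_l]$.

For $\iota=(w,c_1,\dots,c_{j-1})\in I_j$, \emph{run $\iota$} is the execution of the protocol on the query $w$ and the tables $z_1^{c_1},\dots,z_{j-1}^{c_{j-1}},z_j,\dots,z_k$. Let $\mu_j(a)$ be the fraction of runs in which $a_j=a$. This is a function of $R_j$. We require four properties.
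\begin{itemize}
\item (\textbf{Marginals}) In each run, the $k$ tables are uniform and independent.
\item (\textbf{Consistency}) In each run, $C_0,\dots,C_{j-1}$ and $X^{(j-1)}$ are almost surely functions of $R_j$.
\item (\textbf{Low information}) $\Inf(R_j;z_{\ge j})\le\eps^2m_j$.
\item (\textbf{Coverage}) $\Ex\|\mu_j-\Unif\|_1\le2(j-1)\eps$.
\end{itemize}
\end{definition}

For a distribution $\phi$ on a set of size $P$, let $\df(\phi)=\log P-\Ent(\phi)$. We need the following standard facts.

\begin{lemma}\label{lem:facts}
Let $z:\cA\to\cP$ be uniform, and let $Y$ be finite-valued with $\Inf(z;Y)\le\eps^2|\cA|$. Let $\phi_a$ be the conditional law of $z(a)$ given $Y$. Then
\[
\frac1{|\cA|}\sum_a\Ex\df(\phi_a)\le\eps^2,\qquad
\frac1{|\cA|}\sum_a\Ex\|\phi_a-\Unif\|_1\le\sqrt{2\ln2}\;\eps .
\]
Also, the empirical distribution $\hat\phi$ of $K$ independent samples from a distribution $\phi$ on $\cP$ satisfies $\Ex\|\hat\phi-\phi\|_1\le\sqrt{|\cP|/K}$.
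\end{lemma}

\begin{proof}
The first bound follows from $\Ent(z\mid Y)\le\sum_a\Ent(z(a)\mid Y)$. The second follows from the first by Pinsker's inequality $\|\phi-\Unif\|_1\le\sqrt{2\ln2\cdot\df(\phi)}$ and concavity. For the third, the variance of $\hat\phi(\pi)$ is at most $\phi(\pi)/K$, and $\sum_\pi\sqrt{\phi(\pi)/K}\le\sqrt{|\cP|/K}$.
\end{proof}

\begin{lemma}\label{lem:suffices}
If a record at level $k$ exists, then the conclusion of Theorem~\ref{thm:game} holds.
\end{lemma}

\begin{proof}
Choose $\iota\in I_k$ uniformly and independently of $(R_k,z_k)$. By the marginal property, run $\iota$ is distributed as an ordinary execution. Its address $a_k$ is a function of $(R_k,\iota)$. By consistency, so is its final view. Let $\phi_a$ be the law of $z_k(a)$ given $R_k$. Then
\[
\Ent\bigl(z_k(a_k)\mid X^{(k-1)}\bigr)\ge\Ent\bigl(z_k(a_k)\mid R_k,\iota\bigr)=\log P_k-\Ex\sum_a\mu_k(a)\df(\phi_a).
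\]
We have $0\le\df(\phi_a)\le\log P_k$. By Lemma~\ref{lem:facts} and coverage,
\[
\Ex\sum_a\mu_k(a)\df(\phi_a)\le\frac1{m_k}\sum_a\Ex\df(\phi_a)+\Ex\|\mu_k-\Unif\|_1\log P_k\le\eps^2+2(k-1)\eps\log P_k .
\]
This is at most $2k\eps\log P_k$, since $\eps\le1\le\log P_k$.
\end{proof}

Theorem~\ref{thm:game} now follows from the next lemma, which we prove by induction.

\begin{lemma}[Main lemma]\label{lem:main}
Under the assumptions of Theorem~\ref{thm:game}, a record exists at every level $j\in[k]$.
\end{lemma}

\subsection{The initial step}

Take uniform independent tables and let $R_1=C_0$. The runs are indexed by the queries, and $X^{(0)}=(w,C_0)$. So the marginal and consistency properties hold. We have $\Inf(R_1;z_{\ge1})\le S_0\le\eps^2m_1$. Finally, $\mu_1$ is exactly uniform.

\subsection{Inductive step}

Suppose that $R_j$ is a record at level $j<k$. Write $K=K_j$.

\textbf{Step 1: Copying table $j$.}
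Given $(R_j,z_{>j})$, draw $\mathbf z=(z_j^1,\dots,z_j^K)$ independently from the conditional law of $z_j$. For every $c\in[K]$,
\begin{equation}\label{eq:samelaw}
(R_j,z_j^c,z_{>j})\ \text{ has the same law as }\ (R_j,z_j,z_{>j}).
\end{equation}
The new run $(\iota,c)\in I_j\times[K]=I_{j+1}$ is run $\iota$ with $z_j^c$ in place of $z_j$. By \eqref{eq:samelaw}, it has the marginal property.

The almost sure identities in the consistency property also transfer by \eqref{eq:samelaw}. Thus $C_0,\dots,C_{j-1}$ and $X^{(j-1)}$ in run $(\iota,c)$ are given by the same functions of $R_j$ as in run $\iota$. In particular, they do not depend on $c$.

\textbf{Step 2: Recording the next round.}
The memory of player $j$ does not depend on the query or on newer tables. In run $(\iota,c)$ it equals $C_j(z_j^c,z_{>j})$, whatever $\iota$ is. Let $\mathbf C$ list these $K$ memories. Let $\mathbf\Pi$ list the replies $\Pi^{(j)}$ of all the new runs. Define
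\[
R_{j+1}=(R_j,\mathbf z,\mathbf C,\mathbf\Pi).
\]
This determines $C_0,\dots,C_j$ and $X^{(j)}$ in every new run, so consistency holds.

\textbf{Step 3: Bounding the information.}
By the chain rule,
\begin{equation}\label{eq:three}
\Inf(R_{j+1};z_{>j})\le\Inf(R_j,\mathbf z;z_{>j})+\Ent(\mathbf C)+\Ent(\mathbf\Pi\mid R_j,\mathbf z,\mathbf C).
\end{equation}
We bound the three terms in turn.

The copies are independent given $(R_j,z_{>j})$, and $z_j$ is independent of $z_{>j}$. Hence
\begin{align*}
\Inf(\mathbf z;z_{>j}\mid R_j)&=\Ent(\mathbf z\mid R_j)-\Ent(\mathbf z\mid R_j,z_{>j})\\
&\le K\,\Ent(z_j)-K\,\Ent(z_j\mid R_j,z_{>j})=K\,\Inf(z_j;R_j\mid z_{>j}).
\end{align*}
The first term of \eqref{eq:three} is therefore at most
\[
\Inf(R_j;z_{>j})+K\,\Inf(R_j;z_j\mid z_{>j})\le K\,\Inf(R_j;z_{\ge j})\le K\eps^2m_j .
\]
The second term is at most $K\beta m_j$.

For the third term, fix $(R_j,\mathbf z,\mathbf C)$ and $\iota\in I_j$. By Step 1, the $K$ runs $(\iota,c)$ enter round $j$ with the same known view. Their memories $C_1,\dots,C_j$ are known. Their memories $C_{j+1},\dots,C_k$ coincide, because these depend only on $z_{>j}$. By the bandwidth condition, the $K$ replies jointly take at most $2^\beta$ values. Summing over $\iota$ bounds the third term by $\beta|I_j|$.

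Using \eqref{eq:sizes} and $\eps\le1\le\beta$, we obtain
\[
\Inf(R_{j+1};z_{>j})\le(\eps^2+2\beta)\frac{m_{j+1}}\Gamma\le\frac{3\beta}{\Gamma}\,m_{j+1}\le\eps^2m_{j+1}.
\]

\textbf{Step 4: Covering the next table.}
For $a\in\cA_j$, let $\phi_a$ be the law of $z_j(a)$ given $(R_j,z_{>j})$. Let $\hat\phi_a$ be the empirical distribution of $z_j^1(a),\dots,z_j^K(a)$. We have
\[
\Inf(z_j;R_j,z_{>j})=\Inf(z_j;R_j\mid z_{>j})\le\eps^2m_j,
\qquad
\sqrt{P_j/K}=\Gamma^{-1/2}\le\eps/\sqrt3 .
\]
Lemma~\ref{lem:facts} and the triangle inequality give
\begin{equation}\label{eq:emp}
\frac1{m_j}\sum_a\Ex\|\hat\phi_a-\Unif\|_1\le\Bigl(\sqrt{2\ln2}+\frac1{\sqrt3}\Bigr)\eps\le2\eps .
\end{equation}

Now fix $R_{j+1}$ and choose a new run uniformly. Its address $a_j$ depends only on $a_1$, on $e_1,\dots,e_{j-1}$ and on $c_1,\dots,c_{j-1}$. The coordinates $c_j$ and $e_j$ are uniform, independent of each other, and independent of these. Since $a_{j+1}=(a_j,z_j^{c_j}(a_j),e_j)$,
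\[
\mu_{j+1}(a,\pi,e)=\mu_j(a)\,\hat\phi_a(\pi)/|\cE| .
\]
Replace first $\mu_j$ and then each $\hat\phi_a$ by the uniform distribution. This yields
\[
\|\mu_{j+1}-\Unif\|_1\le\|\mu_j-\Unif\|_1+\frac1{m_j}\sum_a\|\hat\phi_a-\Unif\|_1 .
\]
By \eqref{eq:emp} and the induction hypothesis, the expectation is at most $2j\eps$. So $R_{j+1}$ is a record at level $j+1$. This proves Lemma~\ref{lem:main} and Theorem~\ref{thm:game}. \qed

\section{Lower bound for perplexity}\label{sec:ppl}

We first state the bound for a single token, with explicit constants.

\begin{theorem}\label{thm:token}
Consider the source of Definition~\ref{def:source}. Let $i\in[0:k-1]$, $\eps\in(0,1]$ and $B\ge1$, and suppose that
\begin{equation}\label{eq:cond}
L<k-i,\qquad 36k\lambda^4B\le\eps^22^\gamma,\qquad 2S\le\eps^2m_{i+1}.
\end{equation}
Then every $(L,S,B)$-hybrid has loss at least $(1-2k\eps)\nu$ at every token of every frame $s>T_k$. The same holds if an independent string precedes the frames and the whole text is truncated to length $n$.
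\end{theorem}

\begin{proof}
A header token is uniform and independent of the past, so its loss is at least $\nu$.

For a copy token, condition on the preceding string, if any, and on the header bits that are not free in Lemma~\ref{lem:reduction}. We obtain an $(S+\beta m_i,\beta)$-protocol with $\beta=12k\lambda^4B$ and $\Gamma=2^\gamma$. By \eqref{eq:cond} we have $3\beta\le\eps^2\Gamma$. Since $\Gamma m_i\le m_{i+1}$,
\[
S+\beta m_i\le\Bigl(\frac12+\frac13\Bigr)\eps^2m_{i+1}\le\eps^2m_{i+1}.
\]
Theorem~\ref{thm:game}, applied with $k-i$ tables, shows that the token has entropy at least $(1-2k\eps)\nu$ given the final view. The prediction is a function of that view, and cross-entropy is at least conditional entropy. Averaging over the conditioning completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
Take $b_j=\lfloor\alpha_j\log n\rfloor$ and $\gamma=\lfloor4\delta\log n\rfloor$. For large $n$ we have $b_1,\gamma\ge1$ and
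\[
b_{j+1}-b_j\ge12k\delta\log n-1\ge2k\gamma,
\]
so these are valid parameters. Let $i$ be the index with $\alpha_i<\alpha<\alpha_{i+1}$. The threshold in the theorem is $k-i$.

Suppose that $L\ge k-i$. Lemma~\ref{lem:upper} gives a model with $k-i$ full attention layers, width $O(\log n)$ and state $O(k\lambda^3n^{\alpha_i})\le n^\alpha$. Its loss is $O(1/\log n)$, so its perplexity is $1+o(1)$.

Suppose that $L<k-i$. Let $\zeta=\min\{\delta,(\alpha_{i+1}-\alpha)/3\}$ and $\eps=n^{-\zeta}$. For large $n$,
\[
\eps^22^\gamma\ge\tfrac12n^{2\delta}\ge36k\lambda^4n^\delta,
\qquad
\eps^2m_{i+1}\ge\tfrac12n^{\alpha+\zeta}\ge2n^\alpha .
\]
So Theorem~\ref{thm:token} applies. The first $T_k$ frames contain at most $2\lambda^2T_k\le4\lambda^4n^{\alpha_k}$ tokens, and the loss at those tokens is nonnegative. The average loss is therefore at least
\[
\bigl(1-4\lambda^4n^{\alpha_k-1}\bigr)\bigl(1-2kn^{-\zeta}\bigr)\nu=\nu-n^{-\Omega(1)} .
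\]
Hence the perplexity is at least $(1-o(1))V$. Uniform guessing achieves $V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the source above with $k=L+1$ and $\alpha_j=1-\eta+j\eta/(k+1)$ for $j\in[k]$. The width exponent in Theorem~\ref{thm:frontier} is then $\eta/(12k(k+1))$, which exceeds $\eta/(12(L+2)^2)$. Part 2 follows by taking any $\alpha\in[1-\eta,\alpha_1)$. Part 1 is Lemma~\ref{lem:upper} with $i=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pure}]
Take the same source with $\nu=\lambda$, so that each header is one token. Replace each token $x_t$ of frame $s$ by the pair $(u_s,x_t)$. The new vocabulary has size $2^{2\lambda}=O(n^2)$, and the entropy of the text is unchanged. In Lemma~\ref{lem:upper} with $i=0$, the only recurrent layer serves to supply $u_s$. It can now be dropped, so $L+1$ full attention layers generate the new source exactly.

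Conversely, take any $(L,S,B)$-hybrid for the new source. Add a bottom recurrent layer with $\lambda$ bits that forms the pairs, and output the marginal prediction for the second component. This gives an $(L,S+\lambda,B)$-hybrid for the original source whose loss is no larger. For $S=n^{1-\eta}$, Theorem~\ref{thm:frontier} with $\alpha\in(1-\eta,\alpha_1)$ bounds its perplexity from below by $(1-o(1))2^\lambda\ge(1-o(1))n$.
\end{proof}

\section{Conclusion}

The number of full attention layers can decide the training loss of a hybrid. One layer can make the difference between almost perfect prediction and uniform guessing, even against nearly linear recurrent state. For multi-hop copy sources we found the exact frontier between the two resources. Across all sources, the limiting loss is constrained only by monotonicity. In this regime, any rule that exchanges full attention layers for recurrent state must therefore rest on properties of the data.

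Two questions remain open here. Our bound on the attention width is $n^{\Omega(1/L^2)}$, and we do not know whether its exponent can be made independent of $L$. Also, our sources become easy if the model may generate a constant number of scratch tokens before each prediction. We do not know whether a constant gap in loss can survive polynomially many such tokens.

\appendix

\section{Upper bound for hybrid attention}\label{app:upper}

\begin{lemma}\label{lem:upper}
For every $i\in[0:k]$, the source of Definition~\ref{def:source} is generated exactly by a
\[
\bigl(k-i,\ O(\lambda+k\lambda^3m_i),\ O(\lambda)\bigr)\text{-hybrid}
\]
whose recurrent layers lie below its full attention layers. Its loss is $O(1/\log n)$. The implied constants are absolute.
\end{lemma}

\begin{proof}
Call the position of the last header token of frame $s$ its \emph{anchor}. Each copy token of frame $s$ is predicted at the anchor or at a later position of the same frame. The position determines $s$ and $\tau$.

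\textbf{Collecting the header.} The first layer is recurrent and stores the current header in at most $2\lambda$ bits. After this layer, the anchor and all later positions of frame $s$ hold $u_s$. It remains to fetch $\hd_j(a_j)$ for $j=1,\dots,k$, using one layer for each $j$. The position-wise maps compute \eqref{eq:lag} and \eqref{eq:walk} between lookups. Below we view a header as an integer in $[0,2^{2\lambda})$.

\textbf{Lookups $j\le i$.} We use a recurrent layer with $T_j+1$ slots. At the anchor of frame $s$, it overwrites slot $s\bmod(T_j+1)$ with $u_s$. The slots then contain $u_{s-T_j},\dots,u_s$, and the layer reads the required one. This is the delta rule
\[
h\leftarrow h+e\,(u_s-\langle e,h\rangle)
\]
with a one-hot key $e$ and a one-hot query \citep{schlag}. The layer has at most $2\lambda(T_j+1)=O(\lambda^3m_j)$ bits of state.

\textbf{Lookups $j>i$.} We use one full attention head with $d=3$. Let $t^*$ be the anchor of the required frame. A position that needs no lookup takes $t^*$ to be itself. Set
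\[
q_t=4\lambda\,\bigl(-(t^*)^2,\,2t^*,\,-1\bigr),\qquad\kappa_{t'}=\bigl(1,\,t',\,(t')^2\bigr),
\]
so that the score is $-4\lambda(t^*-t')^2$. The value is $(u,0,0)$ at an anchor with header $u$, and zero elsewhere.

The positions other than $t^*$ receive total weight at most $n\exp(-4\lambda)$. The first coordinate of the unrounded output thus differs from the required header by at most $2^{2\lambda}n\exp(-4\lambda)<1/2$. Let $\D$ be the set of integers of absolute value at most $8\lambda n^2$, and round to the nearest element of $\D$. The header is recovered exactly, and $p=O(\lambda)$.

\textbf{The prediction.} If the next token belongs to a header, the model outputs the uniform distribution. Otherwise it outputs the point mass at the correct copy token. These are the conditional distributions of the source. Only the headers contribute to the loss, which is at most $(n/r+1)\cdot2\lambda/n=O(1/\log n)$.
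\end{proof}

\section{Proof of Theorem~\ref{thm:surface}}\label{app:surface}

The optimal loss is non-increasing in $L$ and in $S$, so the condition is necessary. Suppose now that $f$ is non-increasing in each argument.

\textbf{Step 1: A downward closed subset of a grid.}
Let $G=[0:M]\times\{\theta_1<\dots<\theta_M\}$ with all $\theta_l\in(0,1)$, and put $\theta_{M+1}=1$. A nonempty downward closed set $A\subseteq G$ has the form
\[
A=\{(L,\theta_l):L<c_l\},\qquad M+1\ge c_1\ge\dots\ge c_M\ge c_{M+1}=0,\quad c_1\ge1 .
\]
For each $l\in[M]$, choose $c_l-c_{l+1}$ distinct exponents in $(\theta_l,\theta_{l+1})$. Exactly $c_l$ of the chosen exponents exceed $\theta_l$. Let $\cD_A$ be the binary source of Theorem~\ref{thm:frontier} for these exponents. The budgets in $G$ that fail on $\cD_A$ are exactly those in $A$. Width $B(n)$ is eventually large enough for the upper bound and small enough for the lower bound.

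\textbf{Step 2: A monotone function on a grid.}
The superlevel sets of $f$ on $G$ are downward closed. We may therefore write
\[
f|_G=\sum_{A}\omega_A\mathbf 1_A,\qquad \omega_A>0,\qquad\sum_A\omega_A\le1,
\]
where $A$ ranges over finitely many nonempty downward closed sets. Form a text from independent segments. For each $A$, take the first $\lfloor\omega_An\rfloor$ tokens of a sample from $\cD_A$. Concatenate these segments, and pad with zeros to length $n$.

Fix $(L,\theta)\in G$, and consider any $(L,n^\theta,B(n))$-hybrid. If $(L,\theta)\in A$, then Theorem~\ref{thm:token}, with $\eps$ chosen as in the proof of Theorem~\ref{thm:frontier}, gives loss at least $1-o(1)$ at all but $o(n)$ tokens of segment $A$. So the average loss is at least $f(L,\theta)-o(1)$.

For the matching model, guess uniformly on those segments and predict zero on the padding. On each remaining segment, use the model of Lemma~\ref{lem:upper} with shifted positions. These models can be combined. Stack all their recurrent layers at the bottom, each idle outside its own segment. There are constantly many, each with state $o(n^\theta)$. Above them, share $L$ full attention layers whose position-wise maps follow the model of the current segment. The combined model has loss $f(L,\theta)+o(1)$.

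\textbf{Step 3: The whole surface.}
Each function $f(L,\cdot)$ is monotone and so has countably many discontinuities. Let $\Theta$ consist of all these points and all rationals in $(0,1)$, and enumerate it. Let $G_M$ be the product of $[0:M]$ with the first $M$ elements of $\Theta$.

By Step 2, there is a number $n_M$ such that for each $n\ge n_M$, some source of length $n$ has optimal loss within $1/M$ of $f$ throughout $G_M$. We may take the $n_M$ strictly increasing. For $n_M\le n<n_{M+1}$, let $\cD_n$ be that source. Then the optimal loss converges to $f(L,\theta)$ for every $L$ and every $\theta\in\Theta$.

If $\alpha\notin\Theta$, then $f(L,\cdot)$ is continuous at $\alpha$. For rationals $\theta<\alpha<\theta'$ in $(0,1)$, the optimal loss at $\alpha$ lies between the optimal losses at $\theta'$ and at $\theta$. Letting $n\to\infty$ and then $\theta,\theta'\to\alpha$ shows that it converges to $f(L,\alpha)$. \qed

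\end{document}
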